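# The Threshold for Almost Sure State Secrecy with Fading-Memory Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider remote estimation of an unstable, detectable linear Gaussian plant with no eigenvalues on the unit circle. Unquantized packets reach a user and an eavesdropper over i.i.d. links with rates $0<p_2<p_1<1$. The user's link is good enough to track the plant, and there are no acknowledgments or shared keys. We study all mechanisms with fading memory, meaning a stable linear filter followed by an arbitrary function of finitely many of its recent outputs. Let $\mu$ be the smallest modulus of an unstable eigenvalue and $D$ the binary Kullback–Leibler divergence. If $D(p_2\|p_1)>2\log\mu$, a time-invariant sliding-window mechanism keeps the user's mean square error bounded while the eavesdropper's error grows exponentially almost surely. If $D(p_2\|p_1)<2\log\mu$, every fading-memory mechanism that keeps the user's mean square error bounded leaves the eavesdropper's error bounded in probability. In that case we find the exact moment order up to which she can always track the state. The case of equality is left open.

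## 1. Introduction

A wireless sensor that reports the state of a plant can be overheard. Tsiamis et al. (2017) showed that, for an unstable plant, a very simple sensor can offer some protection. If the user's reception rate $p_1$ exceeds the interception rate $p_2$, discarding measurements at random makes the eavesdropper's expected error diverge while the user's stays bounded. They also noted the weakness of this guarantee: the eavesdropper's actual error keeps returning to small values. They left better mechanisms for future work.

Later work strengthened the guarantee by changing the resources or the model. With acknowledgments, scheduling makes the expected error unbounded for every $p_2<1$ (Leong et al., 2017), and state-secrecy codes make the error covariance diverge almost surely (Tsiamis et al., 2020). Other schemes use a prearranged secret sequence (Kennedy et al., 2024) or an encryption key (Hu et al., 2026). Wiese et al. (2019) treat nonstochastic channels with a worst-case criterion.

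In this paper, we keep the original channel and ask how far a sensor that forgets its distant past can go. We allow any stable linear filter, followed by any nonlinear, randomized, time-varying function of a finite window of its outputs (Section 2). The plant must have no eigenvalues on the unit circle, and the user's link must be good enough to track it.

In Section 3, we show that almost sure secrecy in this class has the threshold
$$D(p_2\|p_1)=2\log\mu,$$
where $\mu$ is the modulus of the *slowest* unstable mode (Theorem 1). The advantage $p_1>p_2$ is therefore not enough. Below the threshold, no code in the class and no fixed window length can make the eavesdropper lose track of the state while the user's mean square error stays bounded.

In Section 4, we determine what remains possible below the threshold. The eavesdropper can always keep the moments of her error bounded below an explicit order $\eta^\star$, and this order cannot be improved (Theorem 2). To our knowledge, the threshold and this exponent are both new. Section 5 evaluates them on the examples of Tsiamis et al. (2017), and Section 6 concludes.

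## 2. Problem Formulation

The plant is
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k),\tag{1}$$
with $x(k)\in\mathbb R^n$ and $y(k)\in\mathbb R^m$. The vectors $x(0),w(k),v(k)$ are independent, zero-mean and Gaussian, with covariances $\Sigma_0,Q,R\succ0$. The pair $(A,C)$ is detectable and the spectral radius satisfies $\rho(A)>1$.

At time $k$ the sensor sends $\hat y(k)$, which is a real vector or the empty symbol $\varepsilon$. The user ($i=1$) and the eavesdropper ($i=2$) observe
$$\hat y_i(k)=\begin{cases}\hat y(k),&\gamma_i(k)=1,\\ \varepsilon,&\gamma_i(k)=0.\end{cases}\tag{2}$$
Each sequence $\gamma_i$ is i.i.d. Bernoulli$(p_i)$ and independent of the plant and the sensor. There is no feedback. The parameters and the mechanism are public.

An *estimator* for receiver $i$ is a sequence of measurable functions $\tilde x(k)$ of $\hat y_i(0),\dots,\hat y_i(k)$. We write $\hat x_i(k)$ for the conditional mean of $x(k)$ given these outputs, and $P_i(k)$ for its conditional covariance given the outputs up to time $k-1$.

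**Definition 1 (Fading Memory).** A mechanism has *fading memory* if
$$s(k)=Fs(k-1)+G\begin{bmatrix}y(k)\\ \xi(k)\end{bmatrix},\qquad \hat y(k)=h_k\big(s(k-L+1),\dots,s(k)\big).\tag{3}$$
Here $s$ has any finite dimension, $s(k)=0$ for $k<0$, $\rho(F)<1$, $L\ge1$, and the maps $h_k$ are measurable. The $\xi(k)$ are independent standard Gaussian vectors, private to the sensor. The mechanism is a *sliding-window* mechanism if $F=0$ and $G=I$. It is *time-invariant* if $h_k$ does not depend on $k$. ⋄

The class contains random withholding, noise injection, static quantization, and transmission of a steady-state Kalman estimate. It also contains every randomized block code of fixed length applied to these signals.

**Definition 2 (Almost Sure Secrecy).** A mechanism is *admissible* if
$$M:=\sup_k\mathbb E\|x(k)-\hat x_1(k)\|^2<\infty .\tag{4}$$
It achieves *almost sure secrecy* if it is admissible and every estimator of the eavesdropper satisfies $\|x(k)-\tilde x(k)\|\to\infty$ almost surely. ⋄

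Condition (4) is equivalent to boundedness of $\operatorname{tr}\mathbb E P_1(k)$, the user's requirement in Tsiamis et al. (2017).

**Assumption 1.** The matrix $A$ has no eigenvalue of modulus one, $0<p_2<p_1<1$, and $(1-p_1)\rho(A)^2<1$.

The last inequality is the usual necessary condition for a bounded user error (Sinopoli et al., 2004). If $p_2\ge p_1$, the eavesdropper can imitate the user by discarding packets, so secrecy is impossible.

Logarithms are natural, and
$$\mu=\min\{|\lambda|:\lambda\text{ an eigenvalue of }A,\ |\lambda|>1\},\qquad D(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$
For $X\sim\mathrm{Bin}(d,p)$ we use the Chernoff bounds: $e^{-dD(q\|p)}$ bounds $\mathbb P(X\le qd)$ if $q<p$, and bounds $\mathbb P(X\ge qd)$ if $q>p$. By Cramér's theorem, these exponents are exact as $d\to\infty$. The letter $c$ denotes positive constants that may change between lines and do not depend on time indices or on the error level $t$.

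**Remark 1.** As in Tsiamis et al. (2017), packets are not quantized. Their dimension is then immaterial, since every Euclidean space has a Borel injection into $\mathbb R$. Also as in that paper, secrecy concerns the state vector as a whole, and some modes may be known to the eavesdropper. ⋄

**Remark 2.** Definition 2 concerns the actual error. Under a nonlinear mechanism, a large $\operatorname{tr}P_2(k)$ can come from a remote and very unlikely alternative. Our positive result gives divergence of both quantities. Our negative results bound the actual error only. ⋄

## 3. Almost Sure Secrecy

We first describe a mechanism. It attaches a random label to a rounded estimate of the modes to be hidden. It then spreads the label over $B$ packets, so that a fraction $q$ of them is needed to read it.

Let $a>1$ be the modulus of an eigenvalue of $A$. Choose real coordinates $x=(x_h,x_o,x_s)$ in which $A=\operatorname{diag}(A_h,A_o,A_s)$. The hidden block $A_h$ has the eigenvalues of modulus $a$, the open block $A_o$ has the other unstable eigenvalues, and $A_s$ is stable. The last two blocks may be empty. This change of coordinates affects norms only by constant factors.

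By detectability, the kernel of the observability matrix lies in the stable subspace. Hence, for $k\ge k_0:=n-1$, a fixed linear function of $y(k-n+1),\dots,y(k)$ equals
$$(\bar x_h(k),\bar x_o(k))=(x_h(k),x_o(k))+\bar v(k),\tag{5}$$
where $\bar v(k)$ is a fixed linear function of $w(k-n+1),\dots,w(k-1)$ and $v(k-n+1),\dots,v(k)$.

Fix $q\in(0,1)$ and an integer $B\ge1$. Let $T=\lceil qB\rceil$, and let $N$ be the least prime above $e^{B^2}$. Then $N>B$ and, by Bertrand's postulate, $\log N\le B^2+1$. Mechanism $\pi(a,q,B)$ sends a fixed nonempty packet before time $k_0$. At each $k\ge k_0$ it does the following.

1. Round coordinatewise: $u(k)=\lfloor\bar x_h(k)\rfloor$.
2. Draw $\theta(k)$ uniformly from the unit cube and compute the label $H_{\theta(k)}(u(k))$, where $H_\theta(u)=\lfloor N(\theta^\top u\bmod 1)\rfloor\in\mathbb F_N$.
3. Draw a polynomial $f_k$ over $\mathbb F_N$ of degree less than $T$. Its constant term is the label, and its other coefficients are independent and uniform.
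4. Send $\bar x_o(k)$ and the pairs $\big(\theta(i),f_i(k-i+1)\big)$ for $\max\{k_0,k-B+1\}\le i\le k$.

The draws at time $k$ are generated from $\xi(k)$, and the start-up phase can be recognized from the zeros in the window. So this is a time-invariant sliding-window mechanism with $L=B+n-1$.

Step 3 is the secret sharing scheme of Shamir (1979). Any $T$ of the shares $f_i(1),\dots,f_i(B)$ determine label $i$. Any smaller set of shares is uniformly distributed, whatever the label.

**Theorem 1 (Threshold for Almost Sure Secrecy).** Consider system (1) and channel (2) under Assumption 1.

(i) If $D(p_2\|p_1)>2\log\mu$, a time-invariant sliding-window mechanism achieves almost sure secrecy. More precisely, let $a>1$ be any eigenvalue modulus with $2\log a<D(p_2\|p_1)$, and let $1<b<a$. There is an admissible $\pi(a,q,B)$ such that, for every estimator of the eavesdropper, almost surely
$$\|x(k)-\tilde x(k)\|\ge b^k\quad\text{and}\quad\operatorname{tr}P_2(k)\ge b^{2k}\qquad\text{for all large }k.$$

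(ii) If $D(p_2\|p_1)<2\log\mu$, then under every admissible fading-memory mechanism the eavesdropper has an estimator with
$$\lim_{t\to\infty}\ \sup_k\ \mathbb P\big(\|x(k)-\tilde x(k)\|>t\big)=0.$$
In particular, no fading-memory mechanism achieves almost sure secrecy. ⋄

The intuition is as follows. A sensor that forgets has only the unstable modes as long-term memory. An uncertainty about them that is $d$ steps old has been amplified by at least about $\mu^d$. During those $d$ steps, the user's link behaves like the eavesdropper's with probability about $e^{-dD(p_2\|p_1)}$. The user can afford that event only if $\mu^{2d}e^{-dD(p_2\|p_1)}$ stays bounded.

Part (ii) follows from Proposition 1 in the next section. Part (i) rests on one lemma for each receiver.

**Lemma 1.** Under Assumption 1, if $q<p_1$ and $D(q\|p_1)>2\log a$, then $\pi(a,q,B)$ is admissible for all large $B$. ⋄

Call an index $i\ge k_0$ *exposed* if the eavesdropper intercepts at least $T$ of the packets $i,\dots,i+B-1$. Let $E(j,k)$ be the number of exposed indices in $[j,k]$.

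**Lemma 2.** Under $\pi(a,q,B)$, there is a constant $c$ with the following property. For every estimator of the eavesdropper and every $t>0$, the bound
$$\mathbb P\big(\|x(k)-\tilde x(k)\|\le t\ \big|\ \gamma_2\big)\le c\,t\,a^{-(k-j)}N^{E(j,k)}\tag{6}$$
holds for $j=0$. It also holds for $1\le j\le k$ on the event $\gamma_2(j)=\dots=\gamma_2(j+n-1)=0$. ⋄

Both lemmas are proved in the Appendix.

We now prove part (i). Choose $q\in(p_2,p_1)$ with $D(q\|p_1)>2\log a$, and choose $b'\in(b,a)$. The indicators of exposure are stationary and finitely dependent. Therefore, almost surely,
$$E(0,k)/k\to\mathbb P(\mathrm{Bin}(B,p_2)\ge T)\le e^{-BD(q\|p_2)}.$$
Take $B$ so large that Lemma 1 applies and $(B^2+1)e^{-BD(q\|p_2)}<\log(a/b')$. With $j=0$ and $t=b'^k$, the right side of (6) is almost surely summable in $k$. The Borel–Cantelli lemma, applied conditionally on $\gamma_2$, gives the bound on the actual error.

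For the covariance, take $\tilde x(k)=A\hat x_2(k-1)$. Let $\beta_k$ be the probability that $\|x(k)-\tilde x(k)\|\le b'^k$, given the eavesdropper's outputs up to time $k-1$. No packet is empty, so these outputs determine $\gamma_2(0),\dots,\gamma_2(k-1)$. The later $\gamma_2(i)$ are independent of these outputs and of $x(k)$. Thus $\mathbb E[\beta_k\mid\gamma_2]$ equals the left side of (6), which is summable, and so $\beta_k\to0$ almost surely. Since $\operatorname{tr}P_2(k)\ge(1-\beta_k)b'^{2k}$, part (i) follows.

**Remark 3.** Randomly labeled quantization cells with trellis decoding were used by Sahai and Mitter (2006) for stabilization by a nearly memoryless observer. Lemma 1 adapts that idea. Secret sharing allows the labels to be long, which the user's decoder needs, while the number of label bits exposed per step tends to zero as $B$ grows. ⋄

## 4. Tradeoff between secrecy and utility

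Below the threshold, a mechanism can still make the eavesdropper's error heavy-tailed. We measure this by
$$\eta(\pi)=\sup\Big\{\eta\ge0:\ \sup_k\mathbb E\|x(k)-\tilde x(k)\|^\eta<\infty\text{ for some estimator of the eavesdropper}\Big\}.$$
Smaller values mean stronger secrecy. The perfect expected secrecy of Tsiamis et al. (2017) implies $\eta(\pi)\le2$. The design problem is
$$\text{minimize }\eta(\pi)\quad\text{over admissible fading-memory mechanisms }\pi.\tag{7}$$

On $[0,p_1]$, the function $D(\cdot\|p_1)$ decreases from $-\log(1-p_1)>2\log\mu$ to zero. Hence there is a unique $q_c\in(0,p_1)$ with
$$D(q_c\|p_1)=2\log\mu.\tag{8}$$
The two cases of Theorem 1 are $p_2<q_c$ and $p_2>q_c$. In the second case, define
$$\eta^\star=\frac{D(q_c\|p_2)}{\log\mu}\in(0,2).\tag{9}$$
The numerator is the exponent of Hoeffding (1965) for testing one link against the other when the user's error exponent must be $2\log\mu$.

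We have the following upper and lower bounds on the eavesdropper's error.

**Proposition 1.** Let Assumption 1 hold, with $p_2>q_c$ and $0<\eta<\eta^\star$. Consider any admissible mechanism (3). Let $\tilde x(k)$ be the coordinatewise conditional median of $x(k)$ given the eavesdropper's outputs up to time $k$. Then, for all $k$ and $t>0$,
$$\mathbb P\big(\|x(k)-\tilde x(k)\|>t\big)\le c\,(1+M)(1-p_1)^{-L}\,t^{-\eta}.\tag{10}$$
The constant depends on the plant and on $p_1,p_2,\eta,F,G$. It does not depend on $L$, $M$ or the maps $h_k$. ⋄

**Proposition 2.** Let Assumption 1 hold, with $p_2>q_c$ and $\eta>\eta^\star$. There are an admissible $\pi(\mu,q,B)$ and $c>0$ such that every estimator of the eavesdropper satisfies
$$\liminf_{k\to\infty}\mathbb P\big(\|x(k)-\tilde x(k)\|>t\big)\ge c\,t^{-\eta}\qquad\text{for all }t\ge1.\tag{11}$$
⋄

The proofs are in the Appendix. Together, the propositions give the value of (7).

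**Theorem 2.** Under Assumption 1, if $D(p_2\|p_1)<2\log\mu$, the infimum in (7) equals $\eta^\star$. Time-invariant sliding-window mechanisms approach it. ⋄

*Proof.* Integrating (10) bounds every moment of order below $\eta^\star$, so $\eta(\pi)\ge\eta^\star$ for every admissible fading-memory $\pi$. Under (11), for $\eta'>\eta$, we have $\sup_k\mathbb E\|x(k)-\tilde x(k)\|^{\eta'}\ge ct^{\eta'-\eta}$ for every $t\ge1$. That mechanism therefore has $\eta(\pi)\le\eta$, and $\eta>\eta^\star$ was arbitrary. ∎

Inequality (10) also prices a finite level of secrecy. Suppose that at some time the eavesdropper's error must exceed $t$ with probability at least $1/2$. Then $(1+M)(1-p_1)^{-L}\ge t^\eta/(2c)$. For a fixed filter, either the user's error must be at least a power of $t$, or the window length must be at least of order $\log t$.

**Remark 4.** For uncoded measurements, boundedness in probability and power-law tails were studied by Kar et al. (2012) and Mo and Sinopoli (2012). Proposition 1 has no Riccati recursion to work with, since all that is known about the code is that the user can decode it.

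Changing the channel law on a recent window is classical in fixed-delay coding (see Sahai, 2008). The difficulty here is that the eavesdropper also lacks the user's *older* packets. We show that she can simulate them from a very noisy hint about one past state. We then remove the hint, one error scale at a time, by a two-point argument in the manner of Ziv and Zakai (1969). ⋄

## 5. Examples

First take the scalar plant $A=1.2$, $C=1$, with $p_1=0.9$. Equation (8) gives $q_c\approx0.571$.

Suppose measurements are sent with probability $p$ and withheld otherwise. The age $d$ of the eavesdropper's last packet is geometric, and her conditional error is Gaussian with standard deviation of order $A^d$. Hence $\eta(\pi)=-\log(1-pp_2)/\log A$, while admissibility requires $pp_1>1-A^{-2}$. The infima of $\eta(\pi)$ compare as follows.

| $p_2$ | Random withholding | All fading-memory mechanisms |
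|---|---|---|
| 0.8 | 1.74 | 0.74 |
| 0.7 | 1.49 | 0.20 |
| 0.6 | 1.25 | 0.009 |
| 0.5 | 1.02 | 0 (almost sure secrecy) |

In the last row, the eavesdropper's error can be made to exceed $b^k$ eventually, for any $b<1.2$. For a scalar plant, the best achievable behavior thus jumps at the threshold from boundedness in probability to nearly open-loop growth.

Next take the second order example of Tsiamis et al. (2017):
$$A=\begin{bmatrix}1.2&1\\0&1.1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad p_1=0.9,\quad p_2=0.6.$$
This is the system on which they observed the eavesdropper's repeated recoveries. Here
$$2\log1.1\approx0.191\ <\ D(0.6\|0.9)\approx0.311\ <\ 2\log1.2\approx0.365.$$
By Theorem 1(i), a sliding-window mechanism eventually ends those recoveries, and her error exceeds $b^k$ for any prescribed $b<1.1$. The slower mode is essential. If the entry $1.1$ is replaced by $1.2$, or by $0.9$, Theorem 1(ii) rules out almost sure secrecy for every fading-memory mechanism. All three plants have the same spectral radius and the same links.

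## 6. Conclusion

For fading-memory sensors without acknowledgments or keys, and under Assumption 1, almost sure secrecy is possible when $D(p_2\|p_1)>2\log\mu$ and impossible when $D(p_2\|p_1)<2\log\mu$. In the second case the optimal moment exponent is (9).

We have not settled the case of equality, plants with eigenvalues on the unit circle, or the best growth rate for general vector plants. The impossibility results do not cover sensors with permanent memory. The construction uses long windows and large packets, and we have not optimized the user's error or decoding cost.

## Appendix A. Proof of results

### Proof of Lemma 1

It suffices to exhibit one estimator with bounded mean square error for $k\ge k_0$.

Estimate $x_s$ by zero. Estimate $x_o(k)$ by $A_o^d\bar x_o(k-d)$, where $k-d\ge k_0$ is the last reception time, and by zero if there is none. For any $\nu_0>\rho(A)$, the mean square error in $x_o$ is at most $c\sum_d(1-p_1)^d\nu_0^{2d}$. By Assumption 1, this is finite for $\nu_0$ close to $\rho(A)$. By (5), it remains to estimate $u(k)$.

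*The decoder.* Call $i\in[k_0,k-B+1]$ *decoded* if the user has at least $T$ of the packets $i,\dots,i+B-1$. The user then knows $\theta(i)$ and label $i$.

A *path* is a sequence of integer vectors $u'(k_0),\dots,u'(k)$. We set $u'(k_0-1)=0$ for every path, including the true path $u$. The cost of a path is
$$\sum_{i=k_0}^k\|u'(i)-A_hu'(i-1)\|.$$
A path is *consistent* if it has the correct label at every decoded index. The user picks a consistent path $\hat u$ of least cost, breaking ties by a fixed rule. Such a path exists because $u$ is consistent and only finitely many paths cost less.

Let $k-d$ be the last time at which $\hat u$ and $u$ agree, and call $d$ the *depth*. Let $S_d$ be the cost of the last $d$ steps of $u$. Following $\hat u$ until $k-d$ and $u$ afterwards gives a consistent path. So the last $d$ steps of $\hat u$ cost at most $S_d$. For any fixed $\nu>a$, it follows that
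$$\|\hat u(k)-u(k)\|\le c\,\nu^dS_d .$$

*Probability of depth $d$.* Put $Z=\sup_z\sum_{u'}e^{-\|u'-z\|}<\infty$, where $u'$ ranges over integer vectors and $z$ over real vectors. At most $e^{S_d}Z^d$ segments of $d$ steps start from $u(k-d)$ and cost at most $S_d$.

For distinct integer vectors $u',u''$, the variable $\theta^\top(u'-u'')$ is uniform modulo one. Equal labels force it within $1/N$ of an integer, which has probability $2/N$.

Let $K_d$ be the number of decoded indices in $(k-d,k]$. Condition on the plant and on $\gamma_1$. The $\theta(i)$ remain independent, so a segment that differs from $u$ at all $d$ times has the correct labels with probability at most $(2/N)^{K_d}$. We now use a union bound and the inequality $\min\{1,r\}\le r^\tau$ for $0<\tau\le1$. This gives
$$\mathbb E\|\hat u(k)-u(k)\|^2\le c\sum_{d=1}^{k-k_0+1}\nu^{2d}Z^{\tau d}\ \mathbb E\big[S_d^2e^{\tau S_d}\big]\ \mathbb E\big[(2/N)^{\tau K_d}\big].\tag{12}$$

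*The first expectation.* Step $i$ of $u$ costs at most $c+\|g_i\|$, where $g_{k_0}=\bar x_h(k_0)$ and $g_i=\bar x_h(i)-A_h\bar x_h(i-1)$ for $i>k_0$. By (1) and (5), the $g_i$ are zero-mean Gaussian with bounded covariances. They are independent within each residue class modulo $n+1$.

Hölder's inequality over these classes gives $\mathbb E e^{2\tau S_d}\le\phi(\tau)^d$, where
$$\phi(\tau)=\sup_i\big(\mathbb E e^{2\tau(n+1)(c+\|g_i\|)}\big)^{1/(n+1)}\to1\quad\text{as }\tau\to0.$$
Hence $\mathbb E[S_d^2e^{\tau S_d}]\le2\tau^{-2}\phi(\tau)^d$. Neither $Z$ nor $\phi$ depends on $B$. Write $D_q=D(q\|p_1)>2\log a$, and fix $\nu>a$ and $\tau$ so that
$$\nu^2Z^\tau\phi(\tau)e^{-D_q}<1 .$$

*The second expectation.* The interval $(k-d,k]$ contains $\lfloor d/B\rfloor$ disjoint blocks of $B$ packets. Their first indices are decoded independently, each failing with probability at most $e^{-BD_q}$. For large $B$ we also have $(2/N)^\tau\le e^{-BD_q}$. Then
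$$\mathbb E(2/N)^{\tau K_d}\le(2e^{-BD_q})^{\lfloor d/B\rfloor}\le e^{BD_q}\,2^{d/B}e^{-dD_q}.$$
For large $B$, the sum in (12) is dominated by a convergent geometric series that does not depend on $k$. ∎

### Proof of Lemma 2

There is an invariant line or plane in the hidden block on which $A$ acts as $\pm a$, or is similar to $a$ times a rotation. Choose $\zeta\ne0$ in it, so that $\|A^d\zeta\|\ge ca^d$. Scale $\zeta$ so that $\zeta\zeta^\top\preceq Q$ and $\zeta\zeta^\top\preceq\Sigma_0$.

Represent $x(0)$ if $j=0$, or $w(j-1)$ if $j\ge1$, as $\alpha\zeta$ plus an independent Gaussian vector, with $\alpha\sim\mathcal N(0,1)$. Condition on $\gamma_2$, on all $\theta(i)$, and on all the randomness of (1) except $\alpha$. Then $x(k)$ is a constant plus $\alpha A^{k-j}\zeta$.

The process $x_o$ and the labels before time $j$ do not depend on $\alpha$. The term $\bar v(i)$ depends on $\alpha$ only if $j\ge1$ and $j\le i\le j+n-2$, and those packets are lost by hypothesis. So every intercepted $\bar x_o(i)$ is a constant.

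Condition further on the intercepted shares of the unexposed indices, and on the nonconstant coefficients of $f_i$ for the exposed indices. Their joint law is uniform whatever the labels, so $\alpha$ remains standard Gaussian.

The eavesdropper's outputs up to time $k$ are now a function of the $E(j,k)$ exposed labels in $[j,k]$. Hence $\tilde x(k)$ takes at most $N^{E(j,k)}$ values. Each value lies within $t$ of $x(k)$ only for $\alpha$ in an interval of length at most $2t/\|A^{k-j}\zeta\|$. The density of $\alpha$ is less than one, and (6) follows. ∎

### Proof of Proposition 1

The filter state stays in the reachable subspace of $(F,G)$, so we may assume that this pair is reachable. Write $G=[G_y\ \ G_\xi]$ and $z(k)=(x(k),s(k))$. Then $z(k+1)=\Phi z(k)+\omega(k)$, where
$$\Phi=\begin{bmatrix}A&0\\G_yCA&F\end{bmatrix},\qquad \omega(k)=\begin{bmatrix}w(k)\\G_yCw(k)+G_yv(k+1)+G_\xi\xi(k+1)\end{bmatrix}.$$
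The $\omega(k)$ are i.i.d. Gaussian and independent of $z(0)$. Their covariance $\Xi$ has range $\mathbb R^n\times\operatorname{range}G$, so $(\Phi,\Xi^{1/2})$ is reachable. If $\kappa\ge1$ and $\Sigma_0\preceq\kappa Q$, then $\operatorname{Cov}z(0)\preceq\kappa\Xi$.

We need two facts about this process. The first says that its remote past can be simulated from an arbitrarily noisy view of the present.

**Lemma 3.** For every $\sigma>0$ there is an integer $\ell\ge1$ with the following property. Let $j\ge\ell$, and let $g$ be $z(j)$ plus independent $\mathcal N(0,\sigma^2I)$ noise. From $g$ and independent randomness one can generate $z^\circ(0),\dots,z^\circ(j-\ell)$ such that
$$\big(z^\circ(0),\dots,z^\circ(j-\ell),z(j),z(j+1),\dots\big)\overset{\text{law}}=\big(z(0),\dots,z(j-\ell),z(j),z(j+1),\dots\big).$$

*Proof.* Let $W_j=\sum_{i=0}^{j-1}\Phi^i\Xi(\Phi^i)^\top$ and $V_j=\operatorname{Cov}z(j)\succeq W_j$. For $j\ge\dim z$, the matrix $W_j$ is invertible, and $W_j^{-1}$ decreases to a limit $\Omega$.

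The bound on $\operatorname{Cov}z(0)$ gives $W_{j+1}\succeq(1-\kappa^{-1})W_j+\kappa^{-1}V_j$. Matrix inversion is decreasing and convex. So for $j\ge\ell\ge\dim z$,
$$V_j^{-1}\succeq\kappa W_{j+1}^{-1}-(\kappa-1)W_j^{-1}\succeq\kappa\Omega-(\kappa-1)W_\ell^{-1}.$$
Therefore $J:=W_\ell^{-1}-V_j^{-1}$ satisfies $0\preceq J\preceq\kappa(W_\ell^{-1}-\Omega)$. Choose $\ell$ so that the last matrix is at most $\sigma^{-2}I$.

Put $U=W_\ell^{-1}\Phi^\ell z(j-\ell)$. Then $z(j)$ is $W_\ell U$ plus $\mathcal N(0,W_\ell)$ noise that is independent of $z(0),\dots,z(j-\ell)$. Thus
$$(z(0),\dots,z(j-\ell))\to U\to z(j)\to(z(j+1),\dots)$$
is a Markov chain. We have $\operatorname{Cov}(U,z(j))=JV_j$ and $\operatorname{Cov}U=JV_jW_\ell^{-1}$. Hence the law of $U$ given $z(j)$ is $\mathcal N(Jz(j),J)$.

Let $U^\circ$ be $Jg$ plus independent $\mathcal N(0,J-\sigma^2J^2)$ noise. This covariance is positive semidefinite by the choice of $\ell$. Given the whole process $z$, the law of $U^\circ$ is also $\mathcal N(Jz(j),J)$. Now draw $z^\circ$ from the conditional law of $(z(0),\dots,z(j-\ell))$ given $U$, evaluated at $U^\circ$. ∎

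The second fact says that trajectories that are close now were much closer in the past, up to a remainder of bounded variance.

**Lemma 4.** For $1<\nu<\mu$ there is $c_0$ such that, for all $0\le j\le k$,
$$z(j)=\Psi_{k-j}\,x(k)+r_{j,k}.$$
Here $\Psi_d$ is a deterministic matrix with $\|\Psi_d\|\le c_0\nu^{-d}$, and $r_{j,k}$ is zero-mean Gaussian with $\mathbb E\|r_{j,k}\|^2\le c_0$.

*Proof.* The eigenvalues of $\Phi$ are those of $A$ and $F$. Each has modulus less than one or at least $\mu$. Let $\Pi$ be the spectral projection onto the unstable subspace, and let $\Phi_u$ be the restriction of $\Phi$ to it. The vector $(I-\Pi)z(j)$ has bounded covariance.

Since $\Phi^i(0,s)=(0,F^is)\to0$, we have $\Pi(0,s)=0$ for every $s$. Solving the recursion backwards gives
$$\Pi z(j)=\Phi_u^{-(k-j)}\Pi(x(k),0)-\sum_{i=j}^{k-1}\Phi_u^{-(i-j+1)}\Pi\omega(i).$$
The claim follows from $\|\Phi_u^{-d}\|\le c\nu^{-d}$. ∎

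*Choice of constants.* Choose $\nu\in(1,\mu)$ and $\tau\in(0,1)$ so that
$$\tau\big(\eta^\star-2(\chi-1)\big)\ge\eta,\qquad\text{where }\chi=\log\mu/\log\nu.$$
Take $c_0$ from Lemma 4. Choose $\sigma$ so large that
$$\mathbb E\exp\left(\frac{\tau\,(2c_0+\|r\|+\|r'\|)^2}{4\sigma^2(1-\tau)}\right)\le2\tag{13}$$
whenever $r$ and $r'$ are each zero-mean Gaussian with second moment at most $c_0$. By Cauchy–Schwarz, one $\sigma$ works for all joint laws of $(r,r')$. Take $\ell$ from Lemma 3. None of these choices involves $L$, $M$ or $h_k$.

Fix $k$ and $t\ge1$, and put
$$d=\lceil\log t/\log\nu\rceil,\qquad j=k-d-L+1,\qquad\Lambda=(1+M)(1-p_1)^{-L}.$$
Then $\nu^d\ge t$ and $t\le\mu^d\le\mu t^\chi$. Divide the times $0,\dots,k$ into three parts, any of which may be empty.

- The *past* consists of the times up to $j-\ell$. Its packets depend only on $z(0),\dots,z(j-\ell)$.
- The *gap* consists of the times in $(j-\ell,k-d]$. There are fewer than $\ell+L$ of them.
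- The *recent* times are those in $(k-d,k]$. Their packets depend only on $z(i)$ with $i\ge j$.

*Step 1: an estimator with a hint.* The user loses the whole gap with probability at least $(1-p_1)^{\ell+L}$. By (4) and Markov's inequality,
$$\mathbb P\big(\|x(k)-\hat x_1(k)\|\ge t/2\ \big|\ \text{gap lost}\big)\le4M(1-p_1)^{-\ell-L}t^{-2}\le c\Lambda t^{-2}.\tag{14}$$

If $j\ge\ell$, give the eavesdropper the hint $g$ of Lemma 3. She computes past packets from $z^\circ$ and keeps each independently with probability $p_1$. She fills the gap with $\varepsilon$ and appends her own recent outputs. Let $\psi$ be the result of applying the user's estimator to this sequence. If $j<\ell$, the past is empty and she forms $\psi$ in the same way without a hint.

The estimate $\psi$ uses $\gamma_2$ only through $\gamma_2(k-d+1),\dots,\gamma_2(k)$, which are independent of everything else involved. If some of these times are negative, add unused Bernoulli variables for them. Suppose that these $d$ variables had parameter $p_1$. By Lemma 3, the pair $(x(k),\psi)$ would then have the law of $(x(k),\hat x_1(k))$ given that the gap is lost, and (14) would apply.

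The true parameter is $p_2$. At most $q_cd$ of the variables equal one with probability at most $e^{-dD(q_c\|p_2)}=\mu^{-d\eta^\star}$. The likelihood ratio of parameter $p_2$ to parameter $p_1$ decreases with the number of ones. On all other patterns it is therefore at most
$$e^{d(D(q_c\|p_1)-D(q_c\|p_2))}=\mu^{d(2-\eta^\star)}.$$
Consequently,
$$\delta:=\mathbb P\big(\|x(k)-\psi\|\ge t/2\big)\le\mu^{-d\eta^\star}\big(1+c\Lambda\mu^{2d}t^{-2}\big)\le c\Lambda\,t^{-\eta^\star+2(\chi-1)}.\tag{15}$$

*Step 2: removing the hint.* Let $Y$ denote the eavesdropper's outputs up to time $k$. Let $z'=(x',s')$ be a conditionally independent copy of $(z(0),\dots,z(k))$ given $Y$. Then $(Y,z')$ has the same law as $(Y,z)$. Define
$$\mathcal E_t=\{t\le\|x(k)-x'(k)\|<2t\}.$$
On $\mathcal E_t$, every point is at distance at least $t/2$ from $x(k)$ or from $x'(k)$. If $j<\ell$, no hint was used, so $\mathbb P(\mathcal E_t)\le\min\{1,2\delta\}\le(2\delta)^\tau$.

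Now let $j\ge\ell$. Write $\psi=\psi(Y,g,\vartheta)$, where $\vartheta$ is the independent randomness used in Step 1. Let $\varphi$ be the $\mathcal N(0,\sigma^2I)$ density. Then
$$\delta=\mathbb E\int\varphi(g-z(j))\,\mathbf 1\{\|x(k)-\psi(Y,g,\vartheta)\|\ge t/2\}\,dg,$$
and the same identity holds with $z'$ in place of $z$. Put $\Delta=\|z(j)-z'(j)\|^2/(4\sigma^2)$. Adding the two identities gives
$$2\delta\ge\mathbb E\left[\mathbf 1_{\mathcal E_t}\int\min\{\varphi(g-z(j)),\varphi(g-z'(j))\}\,dg\right]\ge\tfrac12\,\mathbb E\big[\mathbf 1_{\mathcal E_t}e^{-\Delta}\big].\tag{16}$$
The last step uses $\int\min\{f,f'\}\ge\frac12\big(\int\sqrt{ff'}\big)^2$ for densities $f,f'$, which follows from Cauchy–Schwarz.

Apply Lemma 4 to $z$ and to $z'$, with remainders $r$ and $r'$. Since $k-j\ge d$ and $\nu^d\ge t$, on $\mathcal E_t$ we have
$$\|z(j)-z'(j)\|\le2c_0+\|r\|+\|r'\|.$$
Hölder's inequality, (13) and (16) now yield
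$$\mathbb P(\mathcal E_t)\le\big(\mathbb E[\mathbf 1_{\mathcal E_t}e^{-\Delta}]\big)^\tau\big(\mathbb E[\mathbf 1_{\mathcal E_t}e^{\tau\Delta/(1-\tau)}]\big)^{1-\tau}\le2(4\delta)^\tau .$$
In both cases, (15) and $\Lambda\ge1$ give $\mathbb P(\mathcal E_t)\le c\Lambda t^{-\eta}$.

*Step 3: summing over scales.* The copy $z'$ does not depend on $t$. Summing over $\mathcal E_t,\mathcal E_{2t},\mathcal E_{4t},\dots$ gives
$$\mathbb P\big(\|x(k)-x'(k)\|\ge t\big)\le c\Lambda t^{-\eta}.$$
With $c\ge1$, this also holds for $0<t<1$.

For independent and identically distributed real variables $X,X'$, we have $\mathbb P(|X-\operatorname{med}X|\ge t)\le2\,\mathbb P(|X-X'|\ge t)$. Apply this to each coordinate, conditionally on $Y$. The conditional median then satisfies
$$\mathbb P\big(\|x(k)-\tilde x(k)\|>t\big)\le2n\,\mathbb P\big(\|x(k)-x'(k)\|\ge t/\sqrt n\big),$$
which proves (10). ∎

### Proof of Proposition 2

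By continuity, choose $0<q'<q<q_c$ with $D(q'\|p_2)<\eta\log\mu$. By Cramér's theorem, there is an integer $\ell\ge1$ with
$$\mathbb P\big(\mathrm{Bin}(\ell,p_2)\le q'\ell\big)\ge\mu^{-\eta\ell}.$$
Since $D(q\|p_1)>2\log\mu$, Lemma 1 lets us choose $B$ so that $\pi(\mu,q,B)$ is admissible and $q'(B+2\ell)<qB$.

Let $c_1$ be the constant in (6). Given $t\ge1$, let $d$ be the least nonnegative integer with $c_1t\mu^{-d}\le1/2$. Then $\mu^d\le ct$. For $k\ge d$, put $j=k-d$ and consider the event that both of the following hold:

- the eavesdropper misses the packets $j,\dots,j+n-1$;
- she intercepts at most $q'\ell$ packets in each of the next $\lceil(d+B)/\ell\rceil$ consecutive intervals of length $\ell$.

This event has probability at least $(1-p_2)^n\mu^{-\eta(d+B+\ell)}\ge ct^{-\eta}$.

On this event, for each $i\in[j,k]$, the packets $i,\dots,i+B-1$ meet at most $B/\ell+2$ of the intervals. She intercepts at most $q'(B+2\ell)<T$ of them. So $E(j,k)=0$, and by (6) her error exceeds $t$ with conditional probability at least $1/2$. This holds for every $k\ge d$, which proves (11). ∎
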